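# One More Box: The Sample Complexity of the MoCoDA Parent Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Counterfactual Data Augmentation (MoCoDA) learns a locally factored dynamics model and a maximum entropy "parent distribution" on which to query it. The dynamics model is known to need few samples. We ask how many the parent distribution needs under the collision mask of the MoCoDA robotics experiment, which treats boxes as independent when they are at least $\rho$ grid cells apart. With two boxes, polynomially many samples suffice. With three, producing one approximate draw takes $2^{\Theta(\rho\log\rho)}$ samples in the worst case. With $k\ge4$ boxes and $\rho\ge2$, it takes $2^{\Theta(k^2\rho^2)}$, up to a factor $\log k$ in the exponent. The lower bounds far exceed the number of states, apply to every algorithm, and hold when no parent configuration is rare. The same three regimes govern how unlikely a counterfactual can be: from three boxes on, its probability can be doubly exponentially small.

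## 1 Introduction

Counterfactual data augmentation lets a reinforcement learning agent train on combinations of objects that it has never seen. In MoCoDA, Pitis et al. [1] draw states and actions from a parent distribution and label them with a locally factored dynamics model. Their default parent distribution has maximum entropy among those that match the empirical marginal of each parent set within a local neighborhood. They bound the sample complexity of the dynamics model, but not that of the parent distribution.

The parent distribution looks like the easier half. If the parent sets are disjoint and the neighborhood is the whole state space, it is a product of marginals. A local neighborhood, however, is rarely a product set. In the `HookSweep2` domain of [1], two boxes count as independent only when they are at least 5cm apart. We ask what this mask does to the parent distribution when more boxes are put on the table.

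We make three contributions:

**A.** We determine the sample complexity of the parent distribution under this mask. It changes once between two and three boxes and again between three and four.

**B.** We show that marginal matching can make a counterfactual doubly exponentially rare. Rebalancing by rejection sampling, which [1] proposes for a small number of factors, can be infeasible with three.

**C.** We obtain both results from arrangements of touching boxes that amplify an exponentially small change in the marginals to a constant change in the augmented distribution.

## 2 Preliminaries

### 2.1 Background

**The Collision Mask.** A state $s=(s_1,\dots,s_k)$ places $k\ge2$ labeled boxes on a $w\times w$ grid. For an integer $\rho\ge1$, the fully factored neighborhood is
$$\mathcal L=\{s:\ \|s_i-s_j\|_\infty\ge\rho\ \text{ for all } i\ne j\}.$$
The mask in [1] uses $\ell_1$ distance, which is $\ell_\infty$ distance in the coordinates $(u+v,u-v)$. We lay the grid along these coordinates. We hold the gripper and action fixed, so that the parent sets in $\mathcal L$ are the individual boxes.

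**The Parent Distribution.** For a distribution $P$ on $\mathcal L$, let $Q(P)$ be the unique distribution on $\mathcal L$ that maximizes the entropy $H$ subject to having the same $k$ single-box marginals as $P$. For an empirical distribution $\hat P$, $Q(\hat P)$ is the MoCoDA distribution, and MoCoDA-U targets the uniform distribution on its support.

Appendix B.2 of [1] suggests drawing the boxes independently and rejecting states outside $\mathcal L$. This does not produce $Q(P)$. For example, let two touching boxes be shifted together by $0$ or $1$ along their line of contact, with equal probability. Rejection then gives marginal probabilities $2/3$ and $1/3$. Our lower bounds cover every possible repair of this sampler.

### 2.2 Related Work

**Stability of Maximum Entropy.** The closest work is by Straszak and Vishnoi [2]. They prove that maximum entropy distributions are stable when the marginal polytope is defined by inequalities with small integer coefficients. Our upper bounds combine their theorem with new coefficient bounds. Stability is also known for couplings with a reference density bounded above and away from zero [3, 4], a condition that a mask violates. The hardness results of [5, 6] concern computation from given marginals, whereas ours hold with unlimited computation.

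**Ill-Conditioned Marginals.** The support of a maximum entropy distribution is governed by the faces of the marginal cone; see [7]. De Loera and Onn [8] showed that three-way tables with given margins can encode arbitrary linear programs, so ill-conditioning of general marginal problems is expected. Our task is to find how much of it the geometry of boxes permits. We use the anti-Hadamard matrices of Alon and Vũ [9]. We also borrow the idea of building a chain of doublings and then reusing its labels from Newman [10], who credits the chain to Speyer. Our relabeling must in addition preserve a face of the marginal cone.

## 3 Statistical Properties of the Parent Distribution

### 3.1 Sample Complexity of Generating One Counterfactual

**Notation.** A *generator* is a randomized map from $N$ independent draws of $P$ to one state. Let $N^*$ be the least $N$ for which some generator has output law within total variation distance $1/10$ of $Q(P)$, for every $P$ on $\mathcal L$. We assume $w\ge10\rho k$, write $c,C$ for positive absolute constants, and set
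$$E=\begin{cases}0 & \text{if } k=2 \text{ or } \rho=1,\\ \rho\log\rho & \text{if } k=3 \text{ and } \rho\ge2,\\ k^2\rho^2 & \text{if } k\ge4 \text{ and } \rho\ge2.\end{cases}$$

**Theorem 1.** *We have*
$$c\,2^{cE}\ \le\ N^*\ \le\ (kw)^C\,2^{CE\log k}.$$
*With the number of samples on the right, $\mathbb E\,\mathrm{TV}(Q(\hat P),Q(P))\le1/10$. If $E\ge C$, the lower bound holds even when $P$ is one of two known distributions whose nonzero marginal probabilities are all at least $c/(k\rho)^2$.*

*Sketch of Proof.* For the upper bound, we show that only $O(k\rho^2)$ positions per box matter in an inequality of the marginal cone. With three boxes, a straight line always separates one from the other two, which reduces the problem to $O(\rho)$ unknowns. For the lower bound, we construct two exponentially close distributions whose parent distributions are far apart. Appendices A–D give the full proof. ∎

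For comparison, $O(w^{2k})$ samples suffice to learn all of $P$. With three boxes and $w=30\rho$, this is $O(\rho^6)$, while $N^*=\rho^{\Theta(\rho)}$. With $\rho=2$ and $w=20k$, it is $2^{O(k\log k)}$, while $N^*\ge2^{\Omega(k^2)}$.

**Remark 3.1.** On the hard instances, polynomially many samples visit every occupied position as often as Theorem 1 of [1] requires. The dynamics model is thus accurate on the whole support of $Q(P)$ long before $Q(P)$ can be sampled.

### 3.2 The Rarest Counterfactual

Pitis et al. observe that imbalances between parent configurations multiply. For a product of empirical marginals, each supported state still has probability at least $N^{-k}$. Under the mask it can be much smaller.

**Theorem 2.** *For every dataset of $N$ states in $\mathcal L$, each state in the support of $Q(\hat P)$ has probability at least $\exp(-N(kw)^C2^{CE\log k})$. If $E\ge C$, there is a dataset of size at most $C(k\rho)^2$ for which this support has size at most $C(k\rho)^2$ and contains a state of probability at most $2^{-2^{cE}}$.*

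The proof is in Appendices A and B. A rejection sampler with uniform output accepts with probability at most the support size times the smallest probability. Hence:

**Corollary 1.** *Obtaining MoCoDA-U exactly by rejection from MoCoDA can take $2^{2^{\Omega(\rho\log\rho)}}$ proposals per sample with three boxes, and $2^{2^{\Omega(\rho^2)}}$ with four.*

## 4 Constructing the Hard Distributions

Call $T\subseteq\mathcal L$ *closed* if every distribution on $\mathcal L$ with the same marginals as a distribution on $T$ is itself supported on $T$. A closed set is a *lever of gain $G$* if:

1. The signed measures on $T$ with zero marginals are the multiples of a single $g$, and $\|g\|_1=2G$.
2. There are states $s^+,s^-$ with $g(s^\pm)=\pm1$, and each position taken by a box in $s^\pm$ is also taken by that box in a state of $T\setminus\{s^+,s^-\}$.

Transferring mass $1/G$ from $s^-$ to $s^+$ while keeping the marginals fixed then moves a constant amount of mass elsewhere. Whether the transfer is possible depends on whether $P$ charges $s^-$, which takes about $G$ samples to find out.

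**Proposition 1.** *If $E\ge C$, there is a lever with at most $C(k\rho)^2$ states and gain at least $2^{cE}$.*

For three boxes, Appendix C encodes a dense 0/1 matrix of order $\Theta(\rho)$ in T-shaped contacts. For four or more, Appendix D encodes $\Theta(k^2\rho^2)$ successive doublings in a pinwheel of boxes with arms attached.

Both constructions prove closedness in the same way. If $R$ has the marginals of a distribution on $T$, then each box takes only positions that it takes in $T$. Moreover:

> $(\ast)$ A function $\sum_i\varphi_i(s_i)$ that vanishes on $T$ and is nonnegative $R$-almost surely vanishes $R$-almost surely.

Indeed, its mean depends only on the marginals.

## 5 Conclusion

Under a simple collision mask, the parent distribution can need exponentially more data than the dynamics model. The two-box setting of `HookSweep2` is the largest in which this cannot happen at any resolution. Our results are worst-case statements about exact marginal matching on a grid. They rely on carefully arranged contacts and do not predict failure on typical data.

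Three questions remain: (1) whether the factor $\log k$ is needed, (2) which assumptions on contacts restore polynomial sample complexity, and (3) which relaxation of the marginal constraints, such as those of [11], best serves a downstream agent.

## A Proof of the Upper Bounds

Let $D=kw^2$, let $e(s)\in\{0,1\}^D$ list the indicators "box $i$ is at position $p$", and put $\mu(P)=\mathbb E_Pe(s)$. The *marginal cone* is generated by the $e(s)$ with $s\in\mathcal L$. Let $M$ be the least positive integer such that this cone is defined by inequalities $\langle\varphi,\mu\rangle\ge0$ with $\varphi\in\{-M,\dots,M\}^D$. Normalizing the first marginal gives a description of the convex hull of the $e(s)$ with coefficients of the same size, so the following result applies.

**Lemma 1** (Theorem 4.1 of [2]). *Let $F_\mu(\theta)=\log\sum_{s\in\mathcal L}\exp\langle e(s)-\mu,\theta\rangle$. For $0<\eta<1$ there is $r=O(D^{3/2}M(\log|\mathcal L|+\log(D/\eta)))$ such that, for every $P$, some $\theta$ satisfies $\|\theta\|_2\le r$ and $F_{\mu(P)}(\theta)\le H(Q(P))+\eta$.*

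**Lemma 2.** *$M\le2^{CE\log k}$.*

*Proof.* If $\rho=1$, states are matchings of boxes into positions. By integrality of the bipartite matching polytope, the cone is described by nonnegativity, equality of the $k$ total masses, and the requirement that no position carries more than that common mass. So $M=1$.

In general, by cone duality, it suffices to find small integer generators of
$$K=\Big\{\varphi:\ \sum_i\varphi_i(s_i)\ge0\ \text{ for all } s\in\mathcal L\Big\}.$$
Splitting into orthants shows that any cone $\{v:Bv\ge0\}$ is generated by vectors each of which spans the solution space of some of the equations $(Bv)_l=0$ and $v_j=0$. By Cramer's rule, such a vector can be scaled so that its entries are signed minors of that system. For $k=2$ the system is totally unimodular, so $M=1$.

*Few positions matter.* Given $\varphi\in K$, form $U_i$ by adding positions in increasing order of $\varphi_i$. Stop when $U_i$ contains $k$ points at pairwise distance at least $2\rho-1$, or is the whole grid. It never contains $k+1$ such points, so it is covered by $k$ balls of radius $2\rho-2$. Thus $|U_i|\le16k\rho^2$, and each coordinate takes at most $4k\rho$ values on $U_i$.

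Let $K_U$ be the cone in variables $\varphi_i(p)$, for $p\in U_i$, and $b_i$, defined by
$$\varphi_i(p)\le b_i,\qquad \sum_i\varphi_i(s_i)\ge0\quad\text{for } s\in\mathcal L\cap\textstyle\prod_iU_i.$$
Extend each element of $K_U$ by setting $\varphi_i=b_i$ outside $U_i$. The extension lies in $K$. To see this, take $s\in\mathcal L$ and a box $i$ outside $U_i$. Each other box blocks at most one of the $k$ distant points of $U_i$, so box $i$ can move to a free one without increasing the sum. Repeating this brings $s$ into $\prod_iU_i$.

The given $\varphi$ is such an extension, with $b_i=\max_{U_i}\varphi_i$, plus a nonnegative vector. Hence $K$ is generated by the unit vectors and the extended generators of the cones $K_U$. Each $K_U$ has at most $17k^2\rho^2$ variables and constraint rows of Euclidean norm at most $\sqrt k$. Hadamard's inequality gives $M\le k^{9k^2\rho^2}$.

*Three boxes.* In any $s\in\mathcal L$, two of the three pairs are separated along the same axis. These pairs share a box. Either it has both other boxes on one side, or it lies between them and an outer box does. So some box can move anywhere in an axis-parallel half-plane containing it without the state leaving $\mathcal L$.

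Introduce a variable $\psi_{i,J}$ for each nonempty intersection $J$ of $U_i$ with such a half-plane. Replace the three-box constraints of $K_U$ by
$$\varphi_i(p)\ge\psi_{i,J}\quad(p\in J),\qquad \psi_{i,J}+\varphi_j(p')+\varphi_l(p'')\ge0.$$
The second constraint is imposed whenever every point of $J$ forms a state of $\mathcal L$ with $p'\in U_j$ and $p''\in U_l$. This cone projects into $K_U$ by the previous paragraph, and onto $K_U$ by taking $\psi_{i,J}=\min_J\varphi_i$. Count the $b_i$ among the $\psi$ variables. There are $W=O(\rho)$ of these, and $V=O(\rho^2)$ variables $\varphi$.

Consider the equations defining a generator. Join two $\varphi$ variables when they occur in one equation, and choose a rooted spanning tree in each component. Along the trees, each $\varphi$ variable becomes $\pm\varphi_{\rm root}$ plus fewer than $V$ terms $\pm\psi$. Each remaining equation says that $a\varphi_{\rm root}$ plus at most $2V$ terms $\pm\psi$ is zero, with $a\in\{0,\pm1,\pm2\}$.

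If some component has no equation with $a\neq0$, there is a solution that is $\pm1$ on it and zero elsewhere, and this is the generator. Otherwise, solve for all the roots. Then $\psi$ spans the kernel of an integer system with rows of $\ell_1$ norm at most $12V$, so it can be scaled to integers of size at most $(12V)^W$. The vector $2(\varphi,\psi)$ is then integral, with entries of size at most $(12V)^{W+1}=2^{O(\rho\log\rho)}$. ∎

**Upper bound in Theorem 1.** Let $P,P'$ have marginals $\mu,\mu'$, parent distributions $Q,Q'$, and vectors $\theta,\theta'$ from Lemma 1. Put $\delta=\|\mu-\mu'\|_2$ and $Q_\theta(s)\propto\exp\langle e(s),\theta\rangle$. The identity $\mathrm{KL}(Q\|Q_\theta)=F_\mu(\theta)-H(Q)$ holds for every $\theta$, and $|F_\mu-F_{\mu'}|\le r\delta$ on the ball of radius $r$. Therefore
$$H(Q)\le F_\mu(\theta')\le H(Q')+\eta+r\delta,$$
$$\mathrm{KL}(Q\|Q_\theta)\le\eta,\qquad \mathrm{KL}(Q'\|Q_\theta)=F_{\mu'}(\theta)-H(Q')\le2\eta+2r\delta.$$
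Pinsker's inequality gives $\mathrm{TV}(Q,Q')\le\sqrt{\eta/2}+\sqrt{\eta+r\delta}$. For $P'=\hat P$ we have $\mathbb E\delta\le\sqrt{k/N}$. Taking $\eta=1/800$ and $N\ge kr^2/\eta^2$ gives $\mathbb E\,\mathrm{TV}(Q,Q')\le1/10$. Lemma 2 bounds this $N$, and the generator outputs a draw from $Q(\hat P)$. ∎

**First claim of Theorem 2.** Let $\mu=\mu(\hat P)$, $Q=Q(\hat P)$, $Q(s)>0$ and $\lambda=1/(kMN)$. For each defining inequality, $\langle\varphi,\mu\rangle$ is a multiple of $1/N$. If it is zero, so is $\langle\varphi,e(s)\rangle$. Otherwise it is at least $1/N\ge\lambda\langle\varphi,e(s)\rangle$. Thus $\mu-\lambda e(s)$ lies in the marginal cone, and some $R$ with marginals $\mu$ has $R(s)\ge\lambda$.

The derivative of the entropy at $Q$ in the direction $R-Q$ is nonpositive, so
$$\lambda\log\frac1{Q(s)}\le\mathbb E_R\log\frac1Q\le H(Q)\le2k\log w.$$
Now apply Lemma 2. ∎

## B Proof of the Lower Bounds

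Let $T$ be the lever of Proposition 1. The positive and negative parts $g_+,g_-$ of $g$ each have mass $G$.

**Lower bound in Theorem 1.** Since $N^*\ge1$, we may assume $E\ge C$. Let $U$ be uniform on $T\setminus\{s^+,s^-\}$, and put
$$P_\lambda=\frac15U+\frac4{5G}\big(\lambda g_++(1-\lambda)g_-\big),\qquad0\le\lambda\le1.$$
These are all the distributions with the marginals of $P_0$, because $T$ is a lever, $s^+$ forces $\lambda\ge0$, and $s^-$ forces $\lambda\le1$. So $Q(P_0)=P_{\lambda^*}$ for some $\lambda^*$. Replacing $g$ by $-g$ if necessary, assume $\lambda^*\ge1/2$. Then $\mathrm{TV}(P_0,Q(P_0))\ge2/5$.

Let $P'$ be $P_0$ conditioned on $s\ne s^-$, so that $\mathrm{TV}(P_0,P')\le1/G$. Since $P'$ vanishes at both $s^+$ and $s^-$, no nonzero multiple of $g$ can be added to it. Hence $Q(P')=P'$.

A generator's output laws under $P_0$ and $P'$ differ by at most $N/G$. If it is accurate under both, they differ by at least $2/5-1/G-2/10$. Thus $N\ge G/5-1$. Under both distributions, condition 2 gives every occupied position probability at least $1/(5|T|)$. ∎

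**Second claim of Theorem 2.** Take no copy of $s^+$, two copies of every other state with $g>0$, and one copy of every state of $T$ with $g\le0$. Write $\nu$ for these counts and $N\le2|T|$ for their sum. The distributions with matching marginals are $(\nu+\tau g)/N$ for $0\le\tau\le\tau_{\max}$, where $\tau_{\max}>0$.

The entropy has derivative $+\infty$ at $0$ and $-\infty$ at $\tau_{\max}$. Its maximizer is therefore interior and satisfies
$$\sum_sg(s)\log_2(\nu(s)+\tau g(s))=0.$$
The term of $s^+$ is $\log_2\tau$. The other terms with $g>0$ sum to at least $G-1$, and the remaining terms are nonnegative. So $s^+$ has probability $\tau/N\in(0,2^{-G}]$. ∎

## C Proof of Proposition 1 for Three Boxes

**Lemma 3** (Alon and Vũ [9]). *There are invertible $n\times n$ matrices with entries in $\{0,1\}$ whose inverses have an entry of absolute value $n^{(1/2+o(1))n}$.*

Put $n=\lfloor\rho/5\rfloor$ and $h=\lfloor\rho/2\rfloor$. For large $\rho$ we have $n+2\le2n<h$. Take such a matrix $A$, with the large entry in column $l$ of $A^{-1}$. Append the $l$-th unit column and a zero column. Then append the complement of every row, obtaining a $2n\times(n+2)$ matrix $B$.

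The equation $B\gamma=0$ says that the first $n$ rows annihilate $\gamma$ and that $\sum_j\gamma_j=0$. Its solutions are the multiples of one vector, which has $\gamma_{n+1}=1$ and an entry of size $2^{\Omega(\rho\log\rho)}$. Let $I_j\subset\{1,\dots,2n\}$ be the support of column $j$, so that $|I_j|=n$.

**Positions.** For $1\le j\le n+2$, $0\le t\le2n$ and $u\in\{0,2n\}$, allow:

- Box 1 at $\mathrm{sw}(j,y)=(j,y)$ with $y\in\{0\}\cup I_j$, or at $\mathrm{ne}(j)=(\rho+j,\rho+2n)$.
- Box 2 at $\mathrm{se}(j,z)=(\rho+j,z)$ with $z\in\{0,\dots,2n\}\setminus I_j$, or at $\mathrm{nw}(j,u)=(j,\rho+u)$.
- Box 3 at $\mathrm{top}(t)=(h,\rho+t)$, $\mathrm{bot}(u)=(h,u)$ or $\mathrm{right}(j)=(\rho+j,h)$.

Box 3 blocks the two corners beside it. The states of $\mathcal L$ on these positions are therefore:

| Box 1 | Box 2 | Box 3 | Conditions |
|---|---|---|---|
| $\mathrm{sw}(j,y)$ | $\mathrm{se}(j',z)$ | $\mathrm{top}(t)$ | $j\le j'$ and $y,z\le t$ |
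| $\mathrm{ne}(j')$ | $\mathrm{nw}(j,u)$ | $\mathrm{bot}(u')$ | $j\le j'$ and $u'\le u$ |
| $\mathrm{sw}(j,y)$ | $\mathrm{nw}(j',u)$ | $\mathrm{right}(j'')$ | $j,j'\le j''$ and $y\le u$ |

Let $T$ consist of the following states for each $j$, with all column indices equal to $j$:

- One top state for each $t$, with $y$ and $z$ the largest allowed values not exceeding $t$.
- Two bottom states, with $u'=u$.
- Two right states, with $(y,u)=(0,0)$ or $(\max I_j,2n)$.

Thus $|T|=O(\rho^2)$.

**Closedness.** Apply $(\ast)$ with value $-j$ at sw and nw, $j$ at se and ne, $2j$ at right, and zero elsewhere. This forces the column indices to agree.

Next put $\kappa_j(y)=|I_j\cap[1,y]|$. Apply $(\ast)$ with value $-\kappa_j(y)$ at sw, $\kappa_j(z)-z$ at se, $t$ at top, $u/2$ at nw, $-u/2$ at bot, and zero elsewhere. The three rows of the table give
$$[\kappa_j(t)-\kappa_j(y)]+[(t-\kappa_j(t))-(z-\kappa_j(z))],\qquad\frac{u-u'}2,\qquad\frac u2-\kappa_j(y).$$
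These are nonnegative and vanish exactly on $T$.

**Zero marginals.** Consider a signed measure on $T$ with zero marginals, and fix $j$. The position $\mathrm{right}(j)$ forces values $-\gamma_j,\gamma_j$ on the right states with $u=0,2n$, for some $\gamma_j$. The positions nw force values $\gamma_j,-\gamma_j$ on the bottom states, and these cancel at ne.

Let $\sigma_j(t)$ be the total value of the top states of column $j$ with index less than $t$. The equations at se say that $\sigma_j(t)=0$ for $t\notin I_j$, including $t=2n+1$. The equations at sw then say that $\sigma_j(t)=\gamma_j$ for $t\in I_j$.

The equations at top are equivalent to $\sum_j\sigma_j(t)=0$ for all $t$, that is, to $B\gamma=0$. The equations at bot say that $\sum_j\gamma_j=0$, which follows from $B\gamma=0$. Hence the space of such measures is isomorphic to $\ker B$.

In column $j=n+1$, let $s^+$ be the bottom state with $u=0$ and $s^-$ the top state with $t=\max I_j$. Their values are $\pm1$ and they share no position, so each of their positions is canceled by a further state. The gain is at least $\max_j|\gamma_j|=2^{\Omega(\rho\log\rho)}$. ∎

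## D Proof of Proposition 1 for Four or More Boxes

We first construct a lever for triples $(x,y,z)$ whose three *pair* marginals are matched, and then realize it with boxes.

### D.1 A Chain of Doublings

A symbol consists of an index and a value in $\mathbb Z_4$. Put $\alpha_j=(-2)^{j-1}$. Define $T_0$ and $g$ by the following table, where $1\le j\le m$.

| Type | Indices of $(x,y,z)$ | Values | $g$ |
|---|---|---|---|
| start | $(1,1,0)$ | $x,y\in\{0,1\}$, $z=0$ | $-(-1)^{x+y}\alpha_1$ |
| I | $(j,j,j)$ | $y\in\{z,z+1\}$, $x=\mathbf 1[z\ne0]$ | $(-1)^{y+z}\alpha_j$ |
| II | $(j+1,j,j)$ | $y\in\{z,z+1\}$, $x=y\bmod2$ | $-(-1)^{y+z}\alpha_j$ |
| III | $(j+1,j+1,j)$ | $x\in\{0,1\}$, $y=z\bmod2$ | $(-1)^{x+z}\alpha_j$ |
| end | $(m+1,m+1,m+1)$ | $x,y\in\{0,1\}$, $z=0$ | $(-1)^{x+y}\alpha_{m+1}$ |

Consider a signed measure on $T_0$ with zero pair marginals. The $(x,z)$ marginal gives opposite weights to type I triples with equal $z$. The $(y,z)$ marginal makes type II the negative of type I. The $(x,y)$ marginal gives opposite weights to type II triples with equal $y$. The eight pairs $(y,z)$ form one cycle, so types I and II have the tabulated form for some $\alpha_j$. The $(x,z)$ marginal then determines type III.

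On $x,y\in\{0,1\}$, the $(x,y)$ marginal of type I is $(-1)^{x+y}\alpha_j$ and that of type III is $2(-1)^{x+y}\alpha_j$. Both vanish elsewhere. This forces $\alpha_{j+1}=-2\alpha_j$ and determines the start and end. The remaining marginals vanish on summing over $x$ or $y$. So these measures are exactly the multiples of $g$.

Also, *a triple whose three pairs occur in $T_0$ belongs to $T_0$*. Its indices $(i,j,l)$ satisfy $i-j,\,j-l,\,i-l\in\{0,1\}$, so they follow one of the three patterns in the table. For the pattern $(l,l,l)$, the pairs $(x,z)$ and $(y,z)$ impose the listed conditions. For $(l+1,l,l)$, the pairs $(x,y)$ and $(y,z)$ do. For $(l+1,l+1,l)$, the pair $(y,z)$ does, since $x\in\{0,1\}$ throughout $T_0$.

### D.2 Reusing Symbols

Write the points of $\mathbb Z^3$ with coordinate sum $\sigma\in\{0,1\}$ as $[i,j,\sigma]=(i,j,\sigma-i-j)$. For $j=0,\dots,d-1$ in turn, traverse
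$$[0,j,1],\ [0,j,0],\ [1,j,1],\ \dots,\ [d,j,0]\quad\text{if $j$ is even},$$
$$[d,j,1],\ [d-1,j,0],\ [d-1,j,1],\ \dots,\ [0,j,0]\quad\text{if $j$ is odd}.$$
This gives at least $2d^2$ distinct points $\pi_0,\pi_1,\dots$. Each step changes one coordinate by one, and each coordinate takes at most $2d+1$ values.

Take $m=2d^2-2$. In the $a$-th symbol of a triple, replace the index $j$ by the *height* $(\pi_j)_a$ and the *tag* $\pi_j\bmod5$. Call the resulting set $T_1$. It uses at most $500(2d+1)$ symbols per coordinate. A triple with indices in $\{j,j+1\}$ has height vector $\pi_j$ or $\pi_{j+1}$, so its heights sum to $0$ or $1$.

Let $\tau$ be any triple of new symbols whose height vector $v$ sums to $0$ or $1$. Suppose the image of a triple of $T_0$ shares a pair with $\tau$. Its height vector is then within $\ell_\infty$ distance $1$ of $v$, so each of its indices $j$ has $\|\pi_j-v\|_\infty\le2$. The tags of $\tau$ therefore determine the original indices of the shared symbols. This has two consequences:

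- Distinct pairs occurring in $T_0$ remain distinct, so the measures with zero pair marginals are unchanged.
- If all three pairs of $\tau$ occur in $T_1$, they lift to the pairs of a single triple. By D.1, $\tau\in T_1$.

Finally, let $\sigma$ be the sum of the heights. The function $\sigma(\sigma-1)$ is nonnegative, vanishes on $T_1$, and is a sum of functions of pairs. A distribution with the pair marginals of a distribution on $T_1$ thus has $\sigma\in\{0,1\}$ almost surely, and so is supported on $T_1$.

Let $s^+$ be a start triple of weight $1$, and $s^-$ a type III triple with $j=1$ of weight $-1$. They share no pair, so each of their pairs occurs in a further triple. For every large alphabet size $q$, we thus have a lever for pair marginals with $O(q^2)$ triples and gain at least $2^m=2^{\Omega(q^2)}$.

### D.3 Encoding Triples by Boxes

Put $h=\lfloor\rho/2\rfloor$ and $n=\lfloor(k-3)/8\rfloor$. We encode all triples over an alphabet of size $q=h\max(n,1)\ge k\rho/54$ as states of $\mathcal L$, with three properties:

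(a) The set of encoded states is closed.

(b) Each indicator "box $i$ is at $p$" is a function of one pair.

(c) Each indicator of a pair value is one of these indicators.

The image of $T_1$ is then the required lever.

Write $x=(x^\circ,\xi)$, $y=(y^\circ,\upsilon)$ and $z=(z^\circ,\zeta)$, with offsets $\xi,\upsilon,\zeta\in\{0,\dots,h-1\}$. Unused boxes sit at fixed positions, $\rho$ apart, at vertical coordinate $5\rho$. After a translation, everything below fits on the grid.

**Contacts.** Suppose that, over all their allowed positions, two boxes are at distance less than $\rho$ along one axis and keep their order along the other. In $\mathcal L$, their distance along the second axis is at least $\rho$. If it equals $\rho$ in every encoded state, $(\ast)$ forces equality. We say that such boxes are *in contact*.

**The pinwheel.** Place four boxes at
$$p_1=(\xi,\zeta),\quad p_2=(\rho+\xi,\ h+\upsilon),\quad p_3=(\rho-h+\zeta,\ \rho+h+\upsilon),\quad p_4=(\zeta-h,\ \rho+\zeta).$$
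The pairs $12$ and $34$ are in contact horizontally, and $23$ and $41$ vertically, because their transverse distances are at most $2h-1<\rho$. The pair $13$ is separated vertically and $24$ horizontally. The contacts force the boxes to agree on $\xi,\upsilon,\zeta$. This proves (a)–(c) when $n=0$. From now on, $n\ge1$.

**The arms.** Attach to each of $p_1,p_2,p_3$ a row of $n$ *slots*, at
$$p_1-(j\rho,0),\qquad p_2+(j\rho,0),\qquad p_3+(j\rho,0),\qquad 1\le j\le n.$$
Regard $p_i$ as slot $0$ of arm $i$. For each $j$, add a *brace* box at vertical distance $\rho$ from the arm, below arms 1 and 2 and above arm 3. Its horizontal coordinate is fixed, at distance $j\rho-h$ along the arm from the position that $p_i$ has when all offsets are zero.

When all slots are filled, the occupants of consecutive slots are in contact horizontally. Brace $j$ is in contact vertically with the occupants of slots $j-1$ and $j$. Arms 1, 2 and 3, with their braces, lie in the closed quadrants southwest of $p_1$, southeast of $p_2$ and northeast of $p_3$, respectively. So the separations within the pinwheel extend to them.

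**The track.** At vertical coordinate $4\rho$, for $1\le j\le n$, mark a *home* cell, a *visitor* cell and a *gate* cell at horizontal coordinates $2j\rho$, $2j\rho+1$ and $2j\rho+\rho$. Since $\rho\ge2$, visitor cell $j$ conflicts with home cell $j$ and gate cell $j$. No other two cells conflict.

**The moving boxes.** Boxes $A_j,B_j,C_j,D_j$ normally occupy home cell $j$ and slot $j$ of arms 2, 3 and 1, respectively. To encode a triple, displace four of them:

- $A_{x^\circ}$ takes the slot of $B_{y^\circ}$.
- $B_{y^\circ}$ takes the slot of $C_{z^\circ}$.
- $C_{z^\circ}$ takes the slot of $D_{x^\circ}$.
- $D_{x^\circ}$ takes visitor cell $x^\circ$.

Finally, add $n-1$ gate boxes. The $j$-th sits at gate cell $j$ if $j<x^\circ$, and at gate cell $j+1$ otherwise. The result uses $8n+3\le k$ boxes and lies in $\mathcal L$.

**Verification.** The contents of arms 2, 3 and 1 are functions of $(x,y)$, $(y,z)$ and $(x,z)$, respectively, and those of the track are a function of $x$. This proves (b). The identity and position of the displaced box in an arm specify that arm's pair exactly, which proves (c).

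For (a), take a distribution with the marginals of a distribution on encoded states. The gate boxes occupy distinct cells, so only one visitor cell is free, and at most one $D$ is displaced. A slot holds at most one box, so the numbers of displaced boxes satisfy
$$\#A\le\#B\le\#C\le\#D\le1.$$
The marginals give $\mathbb E\,\#A=1$, so all four numbers equal one almost surely. Every vacated slot is then refilled. The displaced $D_j$ blocks home cell $j$, so the displaced $A$ is $A_j$. It also blocks gate cell $j$, which determines the gate boxes.

The coordinates of a slot's occupant are sums of single-box functions, so the contact argument applies to slots. It forces every arm and brace to have the offsets of its pinwheel box. The state therefore encodes a triple. ∎
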